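# Two Subdomains Certify Many: Sharp Convergence Thresholds for Overlapping Temporal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when convergence of the overlapping temporal decomposition scheme of Shin, Faulwasser, Zanon, and Zavala on two subdomains guarantees its convergence on $K$ subdomains. We give two sharp answers for convex linear quadratic problems. For time-varying data, it suffices that every two-subdomain convergence factor is below $(\pi^2/4-o(1))/\ln K$. This threshold is independent of dimension, conditioning, horizon, and overlap, and the constant $\pi^2/4$ is optimal. For time-invariant problems with $n$ states, the long-horizon two-subdomain iteration has $n$ pairs of imaginary eigenvalues, with moduli $\tan\theta_1,\dots,\tan\theta_n$. If $\theta_1+\dots+\theta_n<\pi/4$, the scheme converges at a rate that is uniform in the horizon and in the number and lengths of the subdomains. Every list of angles with a larger sum is approximated by single-input problems on which the scheme diverges.

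## I. Introduction

Long-horizon optimal control problems (OCPs) can be solved in parallel by splitting the time domain. In the scheme of Shin et al. [1], each overlapping subproblem receives an initial state from its left neighbor and a terminal cost gradient from its right neighbor. The error contracts by a factor $2\varepsilon_\omega$, where $\varepsilon_\omega$ bounds the sensitivity of the solution to boundary data at distance $\omega$, the size of the overlap. This bound is the same for every number $K$ of subdomains, and it gives no information until $\omega$ is large.

In this work, we ask whether an overlap that works for two subdomains also works for $K$. The question matters because the two-subdomain iteration is easy to analyze: its spectrum follows from two Riccati recursions. For linear quadratic (LQ) problems we determine how much this spectrum certifies. Let $\bar\rho$ be the largest convergence factor obtained by keeping only one of the $K-1$ interfaces.

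- For every convex LQ problem, the scheme converges if $\bar\rho<\tan\big(\pi/(4\lceil\log_2K\rceil)\big)$. The best possible threshold is $(\pi^2/4+o(1))/\ln K$ (Theorems 1 and 3). In particular, no fixed positive two-subdomain factor is safe for all $K$.
- For time-invariant problems with $n$ states, the condition $\sum_j\theta_j<\pi/4$ gives a rate independent of $K$, and it cannot be relaxed (Theorems 2 and 4). The best threshold on the long-horizon two-subdomain factor is therefore exactly $\tan(\pi/(4n))$.

Earlier convergence results are of two kinds. Na et al. [2] and Zhao et al. [3] extended the sensitivity argument of [1] to nonlinear and continuous-time problems, using modified terminal costs. They require a sufficiently large overlap, determined by controllability and curvature constants. Exact factors are available for parabolic problems that split into scalar modes. Gander and Kwok [4] and Gander and Lu [5] treated two subdomains. Lu and Vanzan [6], in the work closest to ours, proved a bound uniform in $K$ for the heat equation with equal non-overlapping subdomains. Our results allow coupled, non-normal, and unstable dynamics, unequal subdomains, and overlaps as small as $\omega=1$. The case $n=1$ of Theorem 2 is a discrete-time counterpart of [6].

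Several of our tools are classical. We compose time intervals with Redheffer's star product [7]. The logarithm comes from triangular truncation [8], [9], for which we prove a nonlinear analogue. Without overlap, the numbers $\tan\theta_j$ are the LQG characteristic values of [10], and sums of such angles appear in Vinnicombe's model reduction bounds [11]. Lemma 5 adapts the sum-and-difference argument of balanced truncation [12], [13] to normalized coprime factors [14]. The separation argument that follows it is modeled on those used for structured uncertainty [15].

Section II describes the scheme. Section III treats time-varying problems and Section IV time-invariant ones. Section V constructs the examples that establish sharpness.

## II. Basic Definitions and Setting

We write $\mathbb I_{M:N}:=\mathbb Z\cap[M,N]$ and $\iota:=\sqrt{-1}$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. Let $\mathcal P_{M:N}(x_M^*,\lambda_N^*)$ be the problem

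$$
\begin{aligned}
\min\;&\sum_{i=M}^{N-1}\Big(\tfrac12x_i^\top Q_ix_i+f_i^\top x_i+\tfrac12u_i^\top R_iu_i\Big)+(\lambda_N^*)^\top x_N\\
\text{s.t. }&x_M=x_M^*,\qquad x_{i+1}=A_ix_i+B_iu_i+d_i,
\end{aligned}\tag{1}
$$

with $x_i\in\mathbb R^n$. The adjoint $\lambda_i$ is the gradient of the cost-to-go, and $z_i:=(x_i,\lambda_i)$.

Partition $\mathbb I_{M:N}$ into consecutive blocks $\mathbb I_{M_k:N_k}$, $k\in\mathbb I_{1:K}$, with $K\ge2$. For $\omega\ge1$, put $M_k^\omega:=\max(M_k-\omega,M)$ and $N_k^\omega:=\min(N_k+\omega,N)$. The scheme of [1] is

$$
z^{(t+1)}_{M_k:N_k}\leftarrow\mathcal P_{M_k^\omega:N_k^\omega}\big(x^{(t)}_{M_k^\omega},\lambda^{(t)}_{N_k^\omega}\big),\qquad k\in\mathbb I_{1:K},\tag{2}
$$

with $x_M^{(t)}=x_M^*$ and $\lambda_N^{(t)}=\lambda_N^*$. The following assumption holds throughout.

**Assumption 1.** $Q_i\succeq0$ and $R_i\succ0$ for all $i$, and every block has at least $2\omega$ indices.

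The last condition ensures that no index lies in three subdomains.

The error of (2) evolves linearly, and the *convergence factor* $\rho$ is the spectral radius of the error map. Let $\rho_k$ be the convergence factor for the same problem and overlap with the two blocks $\mathbb I_{M:N_k}$ and $\mathbb I_{N_k+1:N}$. Set $\bar\rho:=\max_{k<K}\rho_k$.

With $G_i:=B_iR_i^{-1}B_i^\top$, the error in each subproblem satisfies

$$
x_{i+1}=A_ix_i-G_i\lambda_{i+1},\qquad \lambda_i=Q_ix_i+A_i^\top\lambda_{i+1}.
$$

We call a triple $s=(\Phi,W,P)$ with $W,P\succeq0$ a *segment*. It represents the relation

$$
\begin{bmatrix}x_{\rm right}\\ \lambda_{\rm left}\end{bmatrix}
=\mathcal S(s)\begin{bmatrix}x_{\rm left}\\ \lambda_{\rm right}\end{bmatrix},
\qquad \mathcal S(s):=\begin{bmatrix}\Phi&-W\\ P&\Phi^\top\end{bmatrix}.
$$

Write $[W|P]:=(I+WP)^{-1}W$. This matrix is positive semidefinite, has the same kernel as $W$, increases with $W$, and decreases with $P$. Eliminating the variables shared by two adjacent segments gives the associative product $s_1\star s_2$, with components

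$$
\Phi=\Phi_2(I+W_1P_2)^{-1}\Phi_1,\quad
W=W_2+\Phi_2[W_1|P_2]\Phi_2^\top,\quad
P=P_1+\Phi_1^\top[P_2|W_1]\Phi_1.\tag{3}
$$

Thus extending a product to the left increases $W$, and extending it to the right increases $P$. We let $s_{a:b}=(\Phi_{a:b},W_{a:b},P_{a:b})$ be the product of the stages $(A_i,G_i,Q_i)$ for $a\le i<b$, with $s_{a:a}=(I,0,0)$.

## III. Convergence Results

We first rewrite (2) as an iteration without overlap. Subdomains $k$ and $k+1$ share $\mathbb I_{a_k:b_k}$, where $a_k:=N_k+1-\omega$ and $b_k:=N_k+\omega$. By (3),

$$
s_{a_k:b_k}=o_k^-\star o_k^+,\qquad o_k^-:=(\Phi_{a_k:b_k},0,P_{a_k:b_k}),\qquad o_k^+:=(I,W_{a_k:b_k},0).
$$

Define

$$
c_k=(\Phi_k,W_k,P_k):=o_{k-1}^+\star s_{b_{k-1}:a_k}\star o_k^-,
$$

where $b_0:=M$, $a_K:=N$, and the factors $o_0^+$ and $o_K^-$ are omitted. Let $p_k$ be $\Phi_{a_k:b_k}$ times the error in $x_{a_k}$, and let $q_k$ be the error in $\lambda_{b_k}$.

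**Lemma 1.** *With $p_0=q_K=0$, we have*

$$
p_k^{(t+1)}=\Phi_kp_{k-1}^{(t)}-W_kq_k^{(t)}\quad(k<K),\qquad
q_{k-1}^{(t+1)}=P_kp_{k-1}^{(t)}+\Phi_k^\top q_k^{(t)}\quad(k>1),\tag{4}
$$

*and this recursion has spectral radius $\rho$.*

*Proof.* Let $(x,\lambda)$ be the error in the solution of subproblem $k$. On its two overlaps,

$$
x_{b_{k-1}}=p^{(t)}_{k-1}-W_{a_{k-1}:b_{k-1}}\lambda_{b_{k-1}},\qquad
\lambda_{a_k}=P_{a_k:b_k}x_{a_k}+\Phi_{a_k:b_k}^\top q_k^{(t)}.
$$

Both $b_{k-1}$ and $a_k$ belong to block $k$, so $q_{k-1}^{(t+1)}=\lambda_{b_{k-1}}$ and $p_k^{(t+1)}=\Phi_{a_k:b_k}x_{a_k}$. These are the relations of $o_{k-1}^+$ and $o_k^-$, which proves (4).

Let $\xi$ collect the errors in all $x_{a_k}$ and $\lambda_{b_k}$. The error map factors through $\xi$, and the update of $\xi$ factors through $(p,q)$. Exchanging two factors preserves the nonzero eigenvalues. ∎

**Lemma 2** (Two subdomains). *For two subdomains sharing $\mathbb I_{a:b}$, the eigenvalues of (4) are $\pm\iota$ times the square roots of the eigenvalues of $XY$, where*

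$$
X=[P_{b:N}|W_{a:b}],\qquad Y=W_{M:b}-W_{a:b}.\tag{5}
$$

*For $M\le a\le b\le N$, the ordered eigenvalues of $XY$ do not increase when $[a,b]$ is enlarged.*

*Proof.* By (3), $P_2=X$ and $W_1=\Phi_{a:b}[W_{M:a}|P_{a:b}]\Phi_{a:b}^\top=Y$. Hence (4) is $(p,q)\mapsto(-Yq,Xp)$.

The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Decreasing $a$ increases $W_{a:b}$, so it decreases $X$ and $Y$. By a cyclic permutation, $XY$ has the same eigenvalues as $(P_{a:N}-P_{a:b})[W_{M:a}|P_{a:b}]$. Both of these factors decrease when $b$ increases. ∎

Now let $c_1,\dots,c_K$ be any chain of segments. Choose factorizations $W_k=E_kE_k^\top$ and $P_k=C_k^\top C_k$. The system $x_k=\Phi_kx_{k-1}+E_ku_k$, $y_k=C_kx_{k-1}$ has the stacked form

$$
y=\mathcal Ox_0+\Delta u,\qquad x_K=\Psi x_0+\mathcal Cu.
$$

Here $\Delta$ is strictly block lower triangular, with $\Delta_{jk}=C_j\Phi_{j-1}\cdots\Phi_{k+1}E_k$ for $j>k$. Its norm does not depend on the factorizations. We call $\arctan\|\Delta\|$ the *angle* of the chain.

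The segment relations correspond to $u_k=-E_k^\top\lambda_k$. They give $u=-\Delta^\top y-\mathcal C^\top\lambda_K$ and $\lambda_0=\mathcal O^\top y+\Psi^\top\lambda_K$. Solving these equations shows that the product of the chain is $(\hat\Phi,\hat E\hat E^\top,\hat C^\top\hat C)$, where

$$
\hat\Phi=\Psi-\mathcal C\Delta^\top(I+\Delta\Delta^\top)^{-1}\mathcal O,\quad
\hat E=\mathcal C(I+\Delta^\top\Delta)^{-1/2},\quad
\hat C=(I+\Delta\Delta^\top)^{-1/2}\mathcal O.\tag{6}
$$

Split $\Delta=\begin{bmatrix}\Delta_1&0\\ \Gamma_k&\Delta_2\end{bmatrix}$ after index $k$. We define the $k$th *cut factor* and evaluate it by (6):

$$
\begin{aligned}
\sigma_k&:=\big\|P(c_{k+1}\star\dots\star c_K)^{1/2}\,W(c_1\star\dots\star c_k)^{1/2}\big\|\\
&=\big\|(I+\Delta_2\Delta_2^\top)^{-1/2}\,\Gamma_k\,(I+\Delta_1^\top\Delta_1)^{-1/2}\big\|.
\end{aligned}\tag{7}
$$

For the chain of Lemma 1, associativity and Lemma 2 give $\sigma_k=\rho_k$. By (3), the largest cut factor does not increase if we pass to a consecutive subchain or replace consecutive groups by their products.

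**Lemma 3.** *Let $\Delta(\zeta)$ have blocks $\zeta^{j-k}\Delta_{jk}$. For $\zeta\neq0$, the number $1/\zeta$ is an eigenvalue of (4) if and only if $I+\Delta(\zeta)^\top\Delta(\zeta)$ is singular. If $\|\Delta\|<1$, then $\rho\le\|\Delta\|^{1/(K-1)}$.*

*Proof.* The eigenvalue equations are

$$
p_k=\zeta(\Phi_kp_{k-1}-W_kq_k),\qquad q_{k-1}=\zeta(P_kp_{k-1}+\Phi_k^\top q_k).\tag{8}
$$

Put $u_k=-E_k^\top q_k$ and $y_k=C_kp_{k-1}$. Forward and backward substitution give $y=\Delta(\zeta)u$ and $u=-\Delta(\zeta)^\top y$. They also recover $(p,q)$ from any such $u$, which proves the first claim.

For $|\zeta|=1$, the matrix $\Delta(\zeta)$ is unitarily similar to $\Delta$. The maximum principle, applied to $\Delta(\zeta)$ and to $\zeta^{K-1}\Delta(1/\zeta)$, gives $\|\Delta(\zeta)\|\le\|\Delta\|\max(1,|\zeta|)^{K-1}$. Singularity requires $\|\Delta(\zeta)\|\ge1$, and the bound follows. ∎

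Thus an angle below $\pi/4$ implies convergence. The next lemma shows that angles are subadditive across scales. Let $\alpha_K(\sigma)$ be the supremum of the angle over all chains, in any dimension, with at most $K$ segments and all cut factors at most $\sigma$.

**Lemma 4** (Subadditivity). *We have $\alpha_2(\sigma)=\arctan\sigma$ and $\alpha_{KL}(\sigma)\le\alpha_K(\sigma)+\alpha_L(\sigma)$.*

*Proof.* For two segments, $\|\Delta\|=\sigma_1$. For the inequality, split a chain into at most $K$ consecutive groups of at most $L$ segments. Let $w=(u,\Delta u)\ne0$ be an input-output pair of the whole chain.

Consider a group $g$ with entering state $x_g$, so that $y_g=\mathcal O_gx_g+\Delta_gu_g$. Define

$$
y_g':=(I+\Delta_g\Delta_g^\top)^{-1}\mathcal O_gx_g,\qquad u_g':=-\Delta_g^\top y_g',\qquad u_g^0:=u_g-u_g'.
$$

Then $(u_g,y_g)$ is the orthogonal sum of $w_g^0:=(u_g^0,\Delta_gu_g^0)$ and $w_g':=(u_g',y_g')$. Put $v_g:=(I+\Delta_g^\top\Delta_g)^{1/2}u_g^0$. By (6),

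$$
x_{g+1}=\hat\Phi_gx_g+\hat E_gv_g,\qquad |v_g|=|w_g^0|,\qquad|\hat C_gx_g|=|w_g'|.
$$

These are the equations of the chain of group products. If $\hat\Delta$ is its matrix, then $|w'|=|\hat\Delta v|\le\|\hat\Delta\||w^0|$. Hence $w^0\ne0$, and the angle between $w$ and $w^0$ is at most $\alpha_K(\sigma)$.

The angle between $w^0$ and $(u^0,0)$ is at most $\max_g\arctan\|\Delta_g\|\le\alpha_L(\sigma)$. Finally, $\arctan(|\Delta u|/|u|)$ is the smallest angle between $w$ and a nonzero vector of the form $(\cdot,0)$. The triangle inequality for angles completes the proof. ∎

**Theorem 1** (Logarithmic threshold).

*(a) Let $\alpha:=\lceil\log_2K\rceil\arctan\bar\rho$. If $\alpha<\pi/4$, then $\rho\le(\tan\alpha)^{1/(K-1)}<1$.*

*(b) For every $\kappa<\pi^2/4$ there is $K_0$, depending only on $\kappa$, such that $K\ge K_0$ and $\bar\rho\le\kappa/\ln K$ imply $\rho<1$.*

*Proof.* Lemma 4 gives

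$$
\alpha_K(\sigma)\le\lceil\log_2K\rceil\arctan\sigma,\tag{9}
$$

so (a) follows from Lemma 3.

For (b), fix $L$ and consider a chain of at most $L$ segments with cut factors at most $\sigma$. By (7), $\|\Gamma_k\|\le(1+\|\Delta\|^2)\sigma$. Arveson's distance formula [8] states that the distance from $\Delta$ to the block upper triangular matrices is $\max_k\|\Gamma_k\|$. Thus $\Delta$ is the strictly lower part of a matrix $F$ with $\|F\|\le(1+\|\Delta\|^2)\sigma$.

We recover $\Delta$ from $F$ with Landau's classical kernel. Let $\beta_j$ be the Taylor coefficients of $(1-z)^{-1/2}$, so that $\beta_0=1$ and $\beta_j^2\le1/(\pi j)$. The function

$$
\psi(t):=e^{\iota t}\Big(\sum_{j=0}^{L-2}\beta_je^{\iota jt}\Big)^2
$$

has Fourier coefficients $1$ at $1,\dots,L-1$ and $0$ at all nonpositive integers. With $U_t:=\operatorname{diag}(e^{\iota kt}I)$, we obtain

$$
\Delta=\frac1{2\pi}\int_0^{2\pi}\psi(t)\,U_t^*FU_t\,dt,\qquad
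\frac1{2\pi}\int_0^{2\pi}|\psi|\,dt=\sum_{j=0}^{L-2}\beta_j^2\le\tau_L:=2+\frac{\ln L}\pi.
$$

Hence $\|\Delta\|\le\tau_L(1+\|\Delta\|^2)\sigma$. By (9), $\|\Delta\|\to0$ uniformly over such chains as $\sigma\to0$. Therefore $\alpha_L(\sigma)\le(\tau_L+o(1))\sigma$.

Lemma 4 also gives $\alpha_K\le\lceil\ln K/\ln L\rceil\alpha_L$, so

$$
\limsup_{K\to\infty}\alpha_K(\kappa/\ln K)\le\kappa\tau_L/\ln L.
$$

The right side tends to $\kappa/\pi<\pi/4$ as $L\to\infty$, and Lemma 3 applies. ∎

Theorem 1 assumes neither controllability nor decay of sensitivity. For $K=8$, the partition size used in the convergence experiment of [1], it requires $\bar\rho<2-\sqrt3\approx0.268$.

**Remark 1.** The exponent $1/(K-1)$ cannot be improved. Take $n=1$ and $A_i=1$, with $G_i\neq0$ only at the first stage and $Q_i\ne0$ only at the last. Then $\Delta$ has the single nonzero entry $\Delta_{K1}=\bar\rho$, and Lemma 3 gives $\rho=\bar\rho^{1/(K-1)}$.

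## IV. Time-Invariant Problems

For time-invariant data, both the threshold and the rate can be made independent of $K$.

**Assumption 2.** The matrices $A,B,Q,R$ do not depend on time, $(A,B)$ is controllable, and $Q\succ0$.

The LQ problems of [1] form the single-input case. Let $s:=(A,G,Q)$. By standard Riccati theory [16], the $P$ and $W$ components of $s^{\star m}$ increase to the unique positive semidefinite solutions of

$$
P_\infty=Q+A^\top[P_\infty|G]A,\qquad W_\infty=G+A[W_\infty|Q]A^\top.\tag{10}
$$

Both solutions are positive definite, and $A_{\rm cl}:=(I+GP_\infty)^{-1}A$ is Schur stable. Evaluating $s^{\star m}\star(I,0,P_\infty)$ gives $\Phi(s^{\star m})=(I+W(s^{\star m})P_\infty)A_{\rm cl}^m$, which tends to zero.

Every overlap now has the same factors $o^\pm$. Let $W^o:=W(s^{\star(2\omega-1)})$. As both subdomains become long, the matrices in (5) increase to

$$
X:=[P_\infty|W^o]\succ0,\qquad Y:=W_\infty-W^o.
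$$

We define the *two-subdomain angles* $\theta_j\in[0,\pi/2)$ by letting $\tan^2\theta_1,\dots,\tan^2\theta_n$ be the eigenvalues of $XY$.

**Theorem 2** (Angle criterion). *Suppose that Assumption 2 holds and*

$$
\theta_1+\dots+\theta_n<\pi/4.\tag{11}
$$

*Then there are $H\succ0$ and $\gamma<1$, depending only on $A,B,Q,R,\omega$, with the following property. For every horizon and every partition satisfying Assumption 1, the quantity*

$$
V:=\sum_{k=1}^{K-1}\big(p_k^\top Hp_k+q_k^\top H^{-1}q_k\big)
$$

*satisfies $V^{(t+1)}\le\gamma^2V^{(t)}$. In particular, $\rho\le\gamma$.*

An interior block with $m$ indices has the segment $c^{(m)}:=o^+\star s^{\star(m-2\omega+1)}\star o^-$. These segments converge to $c^{(\infty)}:=(0,Y,X)$, so the family $\mathcal F:=\{c^{(m)}:2\omega\le m\le\infty\}$ is compact. For finite $m$,

$$
c^{(m)}\star o^+=o^+\star s^{\star m},\qquad o^-\star c^{(m)}=s^{\star m}\star o^-.\tag{12}
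$$

Together with (10), this shows that every $(\Phi,W,P)\in\mathcal F$ satisfies the same two Riccati equations:

$$
X=P+\Phi^\top[X|W]\Phi,\qquad Y=W+\Phi[Y|P]\Phi^\top.\tag{13}
$$

The next lemma rules out the obstruction to a common Lyapunov function for $\mathcal F$.

**Lemma 5.** *Assume (11). Let $g_1,\dots,g_J\in\mathcal F$, and let $(x_j^+,\lambda_j^+)=\mathcal S(g_j)(x_j,\lambda_j)$ be real vectors with*

$$
\sum_jx_jx_j^\top=\sum_jx_j^+x_j^{+\top},\qquad\sum_j\lambda_j\lambda_j^\top=\sum_j\lambda_j^+\lambda_j^{+\top}.\tag{14}
$$

*Then all $x_j$ and $\lambda_j$ vanish.*

*Proof.* Choose state coordinates in which $X=I$ and $Y=\operatorname{diag}(\tan^2\theta_l)$. Stack the $J$ vectors in $\mathbb R^J\otimes\mathbb R^n$, and write $x_{(l)}\in\mathbb R^J$ for the $l$th state coordinate of all copies. Let $g=(\Phi,W,P)$ be the direct sum of the $g_j$, with $W=EE^\top$ and $P=C^\top C$. Matrices of size $n$ act on each copy.

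*Step 1: two energy relations.* For arbitrary $(x,u)$, put

$$
x^+:=\Phi x+Eu,\qquad w:=(u,Cx),\qquad v:=(I+E^\top E)^{1/2}u+(I+E^\top E)^{-1/2}E^\top\Phi x.
$$

Then $x^+=\Phi_cx+E_cv$, where $\Phi_c:=(I+W)^{-1}\Phi$ and $E_c:=E(I+E^\top E)^{-1/2}$. Completing the square and using the first equation of (13) gives

$$
|w|^2+|x^+|^2=|v|^2+|x|^2.\tag{15}
$$

In particular, $\|\Phi_c\|\le1$.

Next, compute the $W$ component of $(I,Y,0)\star g\star(I,0,I)$ with both bracketings. By (13),

$$
[Y|I]=\Phi_c[Y|I]\Phi_c^\top+E_cE_c^\top.
$$

For $\epsilon>0$, the matrix $\Pi:=[Y|I]+\epsilon I=\operatorname{diag}(\sin^2\theta_l+\epsilon)$ therefore satisfies

$$
\Phi_c\Pi\Phi_c^\top+E_cE_c^\top\preceq\Pi,\qquad
x^{+\top}\Pi^{-1}x^+\le x^\top\Pi^{-1}x+|v|^2.\tag{16}
$$

The second inequality holds because the first says that $\Pi^{-1/2}[\Phi_c\Pi^{1/2},\,E_c]$ is a contraction.

*Step 2: changing one coordinate.* For orthogonal $J\times J$ matrices $Z_1,\dots,Z_n$, let $Z$ act as $Z_l$ on $x_{(l)}$. Define

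$$
\mathcal B(Z):=\{(u,Cx):x=Z(\Phi x+Eu)\}.
$$

Suppose that $Z$ and $\tilde Z$ differ only in coordinate $l$. We claim that for each $w\in\mathcal B(Z)$ there is $\tilde w\in\mathcal B(\tilde Z)$ with

$$
|\tilde w|=|w|,\qquad|w-\tilde w|\le2\sin\theta_l\,|w|.\tag{17}
$$

Let $(x,v)$ generate $w$. We first check that $\tilde x=\tilde Z(\Phi_c\tilde x+E_cv)$ has a solution. If $\chi^\top(I-\tilde Z\Phi_c)=0$, then $\eta:=\tilde Z^\top\chi$ satisfies $\Phi_c^\top\eta=\chi$ and $\eta^\top\Pi\eta=\chi^\top\Pi\chi$. By (16), $E_c^\top\eta=0$. Thus $\chi^\top\tilde ZE_cv=0$, which is the solvability condition.

Let $(\tilde x,v)$ generate $\tilde w$. By (15), $|w|=|v|=|\tilde w|$. Put

$$
d:=\langle x^+_{(l)},\tilde x^+_{(l)}\rangle-\langle x_{(l)},\tilde x_{(l)}\rangle.
$$

The corresponding differences vanish in all other coordinates. Applying (15) to the difference of the two trajectories gives $|w-\tilde w|^2=2d$. Applying (16) to their sum gives $2d/(\sin^2\theta_l+\epsilon)\le4|v|^2$. Letting $\epsilon\to0$ proves (17). For $w\neq0$, it says that the angle between $w$ and $\tilde w$ is at most $2\theta_l$.

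*Step 3: the states vanish.* Return to the vectors in the statement. By (14), there are orthogonal $U,U'$ with $x=(U\otimes I)x^+$ and $\lambda=(U'\otimes I)^\top\lambda^+$. Then $w:=(-E^\top\lambda,Cx)$ belongs to $\mathcal B(U\otimes I)$. For every $\tilde w=(\tilde u,C\tilde x)\in\mathcal B(U'\otimes I)$,

$$
\langle w,\tilde w\rangle=\langle\lambda^+,\tilde x\rangle-\langle\lambda,\Phi\tilde x+E\tilde u\rangle=0.
$$

Suppose $w\ne0$, and replace $U$ by $U'$ one coordinate at a time. Step 2 produces a nonzero $\tilde w\in\mathcal B(U'\otimes I)$ at an angle of at most $2\sum_l\theta_l<\pi/2$ from $w$. This is a contradiction.

Hence $w=0$, that is, $P(g_j)x_j=0$ and $W(g_j)\lambda_j=0$. Since $Q\succ0$, (3) gives $P(g_j)\succ0$. Therefore $x_j=0$ and $\lambda_j^+=\Phi(g_j)^\top\lambda_j$.

*Step 4: the adjoints vanish.* By (3), $W(s_1\star s_2)\lambda=0$ holds exactly when $W_2\lambda=0$ and $W_1\Phi_2^\top\lambda=0$. In that case $\Phi(s_1\star s_2)^\top\lambda=\Phi_1^\top\Phi_2^\top\lambda$.

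Each finite $c^{(m)}$ begins with $o^+$, and $\Phi(c^{(\infty)})=0$. Hence all $\lambda_j^+$ lie in $\ker W^o$. By (14), the $\lambda_j$ and the $\lambda_j^+$ have the same span, so $W^o\lambda_j=0$ as well.

If $g_j=c^{(\infty)}$, then $W_\infty\lambda_j=(Y+W^o)\lambda_j=0$, so $\lambda_j=0$. If $g_j=c^{(m_j)}$ with $m_j$ finite, the kernel rule and the first identity in (12) give

$$
G(A^\top)^i\lambda_j=0\quad(0\le i<m_j),\qquad\lambda_j^+=(A^\top)^{m_j}\lambda_j.
$$

The vectors $(A^\top)^i\lambda_j$ with $i<m_j$ thus span an $A^\top$-invariant subspace of $\ker G$. By controllability, this subspace is zero. ∎

*Proof of Theorem 2.* Consider the pairs

$$
\big(xx^\top-x^+x^{+\top},\ \lambda\lambda^\top-\lambda^+\lambda^{+\top}\big),
$$

where $|(x,\lambda)|=1$, $g\in\mathcal F$, and $(x^+,\lambda^+)=\mathcal S(g)(x,\lambda)$. They form a compact set whose convex hull, by Lemma 5, excludes zero. Strict separation gives a symmetric $D=\operatorname{diag}(D_1,D_2)$ such that

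$$
D-\mathcal S(g)^\top D\,\mathcal S(g)\succeq I\qquad\text{for all }g\in\mathcal F.
$$

The spectral radius of $\mathcal S(c^{(\infty)})$ is $\max_j\tan\theta_j<1$, so Lyapunov's theorem gives $D\succ0$. Hence there is $\gamma<1$ with

$$
\mathcal S(g)^\top D\,\mathcal S(g)\preceq\gamma^2D\qquad\text{for all }g\in\mathcal F.\tag{18}
$$

To handle the first and last blocks, we symmetrize $D$. Inequality (18) is equivalent to $\mathcal SD^{-1}\mathcal S^\top\preceq\gamma^2D^{-1}$. Exchanging the block rows and the block columns of $\mathcal S$ gives $\mathcal S^\top$. Thus (18) also holds for $D':=\operatorname{diag}(D_2^{-1},D_1^{-1})$.

The matrix geometric mean $\#$ is symmetric, monotone, and homogeneous, and it commutes with inversion. It also satisfies $\mathcal S^\top(D\#D')\mathcal S\preceq(\mathcal S^\top D\mathcal S)\#(\mathcal S^\top D'\mathcal S)$ [17]. Therefore (18) holds for $D\#D'=\operatorname{diag}(H,H^{-1})$, where $H:=D_1\#D_2^{-1}$.

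Use the coordinates $H^{1/2}x$ and $H^{-1/2}\lambda$. Then $\|\mathcal S(g)\|\le\gamma$ on $\mathcal F$, and in particular $\|X\|,\|Y\|\le\gamma$. The end blocks satisfy $0\preceq W_1\preceq Y$ and $0\preceq P_K\preceq X$, so $\|W_1\|,\|P_K\|\le\gamma$. In (4), each $p_k$ and $q_k$ is an input of exactly one block and an output of exactly one block. Summing over the blocks gives $V^{(t+1)}\le\gamma^2V^{(t)}$. ∎

**Remark 2** (Choosing the overlap). By Lemma 2, each $\theta_j$ is nonincreasing in $\omega$. It tends to zero because $W^o\to W_\infty$. One can therefore solve (10) once and increase $\omega$ until (11) holds. That overlap and all larger ones are then certified for every partition satisfying Assumption 1. The test involves only $n\times n$ matrices and does not depend on the state coordinates.

## V. Examples

We now show that both thresholds are optimal, for every overlap and within the single-input class of [1].

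**Theorem 3** (Optimality of $\pi^2/4$). *Fix $\omega\ge1$, $m\ge2\omega$, and $\kappa>\pi^2/4$. For all large $K$, there is a single-input problem satisfying Assumption 2 whose partition into $K$ blocks of $m$ indices has $\bar\rho<\kappa/\ln K$ and $\rho>1$.*

*Proof.* Let $S$ be the $K\times K$ lower shift and $F_0:=\sum_{j\text{ odd}}S^j/j$. Testing with the all-ones vector shows that the largest eigenvalue $\nu$ of $(F_0+F_0^\top)/2$ satisfies

$$
\nu\ge\sum_{j<K,\ j\text{ odd}}\Big(\frac1j-\frac1K\Big)\ge\frac{\ln K-1}2.
$$

The matrix $F_0-F_0^\top$ is a section of the Toeplitz operator with symbol $2\iota\sum_{j\text{ odd}}\sin(jt)/j$. This symbol has modulus $\pi/2$ almost everywhere.

Choose $\varphi\in(\pi/4,\pi/2)$ with $\pi\varphi<\kappa$, and set

$$
F:=\frac\varphi\nu F_0,\qquad T:=\tan F=\sum_{j<K,\ j\text{ odd}}t_jS^j,\qquad\delta:=\frac{\pi\varphi}{\ln K-1}.
$$

Then $\|F-F^\top\|\le\delta$, and so $\|e^{\iota tF}\|\le e^{|t|\delta/2}$ for real $t$. The same bounds hold for principal submatrices of $F$.

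*Step 1: the cut factors of $T$ are small.* Split $F$ at any cut into diagonal blocks $F_1,F_2$ and a corner $F_{21}$, so that $\|F_{21}\|\le\delta$. The blocks of $T$ are $T_j=\tan F_j$ and a corner $\Gamma$. For real $v$,

$$
|(\cos F_1)v|^2+|(\sin F_1)v|^2=|e^{\iota F_1}v|^2\ge e^{-\delta}|v|^2.
$$

Hence $(I+T_1^\top T_1)^{-1}\preceq e^\delta(\cos F_1)(\cos F_1)^\top$. Likewise, $(I+T_2T_2^\top)^{-1}\preceq e^\delta(\cos F_2)^\top\cos F_2$.

The corner of a power series in $F$ is its divided difference applied to $F_{21}$, with $F_2$ acting on the left and $F_1$ on the right. The identity $\cos a\cos b\,(\tan a-\tan b)=\sin(a-b)$ therefore gives

$$
(\cos F_2)\,\Gamma\,(\cos F_1)=\frac12\int_{-1}^1e^{\iota tF_2}F_{21}e^{-\iota tF_1}\,dt.
$$

By (7), every cut factor of $T$ is at most $\delta e^{2\delta}$. For large $K$, this is less than $\kappa/\ln K$.

*Step 2: $T$ produces an unstable eigenvalue.* Let $v$ be a real unit eigenvector of $(F+F^\top)/2$ with eigenvalue $\varphi$. Duhamel's formula gives $|e^{\iota F}v-e^{\iota\varphi}v|\le e^{\delta/2}-1$. For large $K$ we thus have $|(\sin F)v|>|(\cos F)v|$, so $\|T\|>1$.

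Write $T(\zeta):=\sum_jt_j\zeta^jS^j$, and choose $r\in(0,1)$ with $\|T(r)\|=1$. For $U:=\operatorname{diag}(\iota^k)$, we have $T(\iota r)=UT(r)U^{-1}$. Only odd powers of $S$ occur, so $U^2T(r)=-T(r)U^2$. It follows that

$$
I+T(\iota r)^\top T(\iota r)=U^{-1}\big(I-T(r)^\top T(r)\big)U,
$$

which is singular. By Lemma 3, a chain with $\Delta=T$ has an eigenvalue of modulus $1/r>1$.

*Step 3: realization.* Let $n:=(K-1)m$, let $A$ be the $n\times n$ lower shift, and set

$$
B=e_1,\qquad R=1,\qquad Q=\eta\eta^\top,\qquad\eta:=\sum_jt_je_{jm}.
$$

The pair $(A,B)$ is controllable, and $\eta^\top x_i=\sum_jt_ju_{i-jm}$ from a zero initial state. Use the horizon $\mathbb I_{1:Km}$ with equal blocks.

Assign coordinate $l$ at time $i$ to the class $i-l \bmod m$. All segments, and hence (4), split into direct sums over these classes. Within a class, $G$ and $Q$ act only at the stages $i$ congruent to that class. The matrix $\Delta$ of these stages is $T$ or a leading section of $T$. Shrinking an overlap to one index in Lemma 2 therefore gives $\bar\rho\le\delta e^{2\delta}$.

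In class $\omega$, the active stages are $(k-1)m+\omega$. Since $m\ge2\omega$, there is exactly one in each $s_{b_{k-1}:a_k}$ and none in an overlap. The chain $c_1,\dots,c_K$ of this class has $\Delta=T$, so $\rho>1$.

Finally, replace $Q$ by $Q+\epsilon I$. By continuity, both strict inequalities persist for small $\epsilon>0$. ∎

**Theorem 4** (Optimality of $\pi/4$). *Fix $\omega\ge1$ and $\vartheta_1,\dots,\vartheta_n\in[0,\pi/2)$ with $\sum_j\vartheta_j>\pi/4$. There are single-input problems with $n$ states that satisfy Assumption 2, have two-subdomain angles arbitrarily close to $\vartheta_1,\dots,\vartheta_n$, and have $\rho>1$ for some horizon and partition.*

*Proof.* After a small perturbation, the $\vartheta_j$ are distinct and positive. Let $e$ be the all-ones vector, and put

$$
\Lambda:=\operatorname{diag}(\tan\vartheta_j),\qquad\hat A:=-[\cot(\vartheta_j+\vartheta_l)]_{j,l}.
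$$

The addition formula for the cotangent gives

$$
\hat A\Lambda+\Lambda\hat A-\Lambda ee^\top\Lambda+ee^\top=0.\tag{19}
$$

For small $h>0$, consider

$$
A=I+h\hat A,\qquad B=\sqrt h\,e,\qquad R=1,\qquad Q=h(ee^\top+hI).\tag{20}
$$

*Step 1: controllability and angles.* By (19), $\hat A_c:=\hat A-ee^\top\Lambda$ satisfies

$$
\hat A_c^\top\Lambda+\Lambda\hat A_c=-ee^\top-\Lambda ee^\top\Lambda.\tag{21}
$$

Its eigenvalues therefore have nonpositive real parts.

Suppose $\hat Av=\nu v$ and $e^\top v=0$ for a real $v\ne0$. Then $\hat A_c^\top v=\nu v$, so $\nu\le0$. On the other hand, (19) gives $2\nu v^\top\Lambda v=(e^\top\Lambda v)^2$. Hence $\nu=0$ and $e^\top\Lambda v=0$, and (19) then gives $\hat A\Lambda v=0$. Thus $\ker\hat A\cap e^\perp$ is a nonzero $\Lambda$-invariant subspace. It must contain a coordinate vector, which is impossible. So $(\hat A,e)$ is controllable.

By (21), an eigenvector of $\hat A_c$ with imaginary eigenvalue would be an eigenvector of $\hat A$ orthogonal to $e$. Hence $\hat A_c$ is Hurwitz.

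After division by $h$, the residuals of both equations in (10) extend smoothly to $h=0$, where they reduce to the Riccati equation (19). Their derivatives at $\Lambda$ are invertible because $\hat A_c$ is Hurwitz. The implicit function theorem gives $P_\infty,W_\infty\to\Lambda$. Since $W^o=O(h)$, also $X,Y\to\Lambda$, and the angles tend to the $\vartheta_j$.

*Step 2: $\hat A$ has a positive eigenvalue.* The determinant of $[\cot(\vartheta_j+\vartheta_l)+t]_{j,l\le k}$ is affine in $t$. Averaging its values at $t=\pm\iota$ gives

$$
\det[\cot(\vartheta_j+\vartheta_l)]_{j,l\le k}=\cos\Big(2\sum_{j\le k}\vartheta_j\Big)\det\Big[\frac1{\sin(\vartheta_j+\vartheta_l)}\Big]_{j,l\le k}.
$$

The last matrix is congruent to the positive definite Cauchy matrix $[1/(\tan\vartheta_j+\tan\vartheta_l)]$. The first partial sum exceeding $\pi/4$ lies in $(\pi/4,3\pi/4)$. The symmetric matrix $-\hat A$ therefore has a negative principal minor, which proves the claim.

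We can thus fix $\tau>0$ such that $e^{\tau\hat A}\Lambda$, a product of positive definite matrices, has an eigenvalue greater than one.

*Step 3: divergence.* Let $m:=2\omega$, $J:=\lfloor\tau/(2mh)\rfloor$, and $K:=2J+2$. Give each interior block $m$ indices. By (3), its segment is

$$
(I+mh\hat A,\ mh\,ee^\top,\ mh\,ee^\top)+O(h^2).
$$

Take the two end blocks so long that $\|W_1-Y\|+\|P_K-X\|\le h$.

In (8), substitute $\zeta=\iota\beta$ with $\beta:=e^{-\mu mh}$, together with $p_k=\iota^k\hat p_k$ and $q_k=\iota^{-k}\hat q_k$. This gives

$$
\hat p_k=\beta\big(\Phi_k\hat p_{k-1}-\iota(-1)^kW_k\hat q_k\big),\qquad
\hat q_{k-1}=\beta\big(\Phi_k^\top\hat q_k-\iota(-1)^kP_k\hat p_{k-1}\big).
$$

For interior $k$, the map from $(\hat p_{k-1},\hat q_{k-1})$ to $(\hat p_k,\hat q_k)$ is therefore

$$
\mathcal T_k=I+mh\big(\operatorname{diag}(\hat A-\mu I,\ \mu I-\hat A)+(-1)^k\Omega\big)+O(h^2),
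$$

where $\Omega$ is a fixed matrix and the remainder is locally uniform in $\mu\in\mathbb C$. The terms in $\Omega$ cancel in consecutive pairs. Hence $\mathcal T_{K-1}\cdots\mathcal T_2$ tends to $\operatorname{diag}(e^{\tau(\hat A-\mu I)},e^{\tau(\mu I-\hat A)})$ as $h\to0$.

The end conditions are $\hat p_1=\iota\beta W_1\hat q_1$ and $\hat q_{K-1}=-\iota\beta P_K\hat p_{K-1}$. Thus $1/\zeta$ is an eigenvalue exactly when the holomorphic function

$$
\det\left(\begin{bmatrix}\iota\beta P_K&I\end{bmatrix}\mathcal T_{K-1}\cdots\mathcal T_2\begin{bmatrix}\iota\beta W_1\\ I\end{bmatrix}\right)
$$

vanishes at $\mu$. As $h\to0$, this function converges locally uniformly to

$$
\det e^{\tau(\mu I-\hat A)}\cdot\det\big(I-e^{-2\tau\mu}(e^{\tau\hat A}\Lambda)^2\big).
$$

By Step 2, the limit has a positive real zero, and it is not identically zero. For small $h$, Hurwitz's theorem gives a zero with $\operatorname{Re}\mu>0$. There $|\zeta|<1$, so $\rho>1$. ∎

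Theorems 2 and 4 identify the exact threshold for $n$ states. A long-horizon two-subdomain factor below $\tan(\pi/(4n))$ implies (11). For any larger threshold, Theorem 4 gives a counterexample with all angles slightly above $\pi/(4n)$. For $n=1,2,3$, the thresholds are $1$, $\sqrt2-1$, and $2-\sqrt3$.

The family (20) also shows how much overlap the angle criterion can save. Choose distinct positive $\vartheta_j$ with $\sum_j\vartheta_j<\pi/4$. Step 1 still applies, so Theorem 2 certifies $\omega=1$ for all small $h$. In contrast, $A_{\rm cl}=I+O(h)$, so any horizon-uniform sensitivity bound satisfies $\varepsilon_\omega\ge(1-O(h))^\omega$. The condition $2\varepsilon_\omega<1$ of [1] then requires an overlap of order at least $1/h$.

## VI. Conclusions

We have determined when two-subdomain convergence of overlapping temporal decomposition guarantees convergence on many subdomains. For convex LQ problems, the threshold on the two-subdomain factors is asymptotic to $\pi^2/(4\ln K)$. For time-invariant problems, the two-subdomain angles certify every $K$ when their sum is below $\pi/4$, which yields a direct rule for choosing the overlap. Both conditions are optimal as guarantees based on two-subdomain data, although an individual problem may converge without them. Inequality constraints, blocks shorter than $2\omega$, and thresholds independent of $K$ for time-varying problems of fixed dimension remain to be studied.
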